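# Higher-Order Total Variation on Grids: A Short Proof of the Trend Filtering Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the estimation of a signal on a grid of $n$ nodes, observed in Gaussian noise, whose differences of order $k+1$ are small in $\ell_1$ norm. The main theorem of Sadhanala, Wang, Sharpnack and Tibshirani (2017) bounds the error of Kronecker trend filtering on 2d grids by the minimax rate times a logarithmic factor. Its proof rests on fine asymptotics for eigenvectors of Toeplitz matrices. We prove the same bound, with the same tuning and the same logarithm, without any spectral information. We expand the noise in a tensor product basis of piecewise polynomials, and sum each basis vector by parts in the direction of its finest factor. The argument works in every dimension $d$, and a small change removes the logarithm when $2k+2>d$. We also include short proofs of the companion bound for graph trend filtering and of the minimax lower bounds.

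## 1 Introduction

Let $G$ be the grid graph on $\{1,\dots,N\}^d$, which has $n=N^d$ nodes. We observe

$$y=\theta_0+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n), \tag{1}$$

and wish to recover $\theta_0\in\mathbb R^n$. Smoothness is measured by $\|\Delta\theta_0\|_1$, where the matrix $\Delta$ takes differences of order $k+1$ over $G$. The estimators of interest are generalized lasso fits,

$$\hat\theta=\operatorname*{argmin}_{\theta\in\mathbb R^n}\ \tfrac12\|y-\theta\|_2^2+\lambda\|\Delta\theta\|_1. \tag{2}$$

Sadhanala et al. [1] studied two choices of $\Delta$, giving graph trend filtering (GTF) and Kronecker trend filtering (KTF). They showed that both are minimax optimal up to logarithms when $d=2$. Their central result is the upper bound for KTF, Theorem 3 in their numbering and in ours.

**Motivation.** The proof in [1] applies a general theorem of Wang et al. [2], which requires the left singular vectors of $\Delta$ to be incoherent, that is, to have entries of size $O(n^{-1/2})$. No formula for these vectors is known for KTF. To control them, [1] transforms the 1d operator into a Toeplitz matrix with a "simple-loop" symbol and imports the eigenvector expansions of Bogoya et al. [3], which involve a Wiener–Hopf factorization. Each term of the expansion is then followed through the difference operator. The singular values need a separate interlacing argument.

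These tools serve one purpose: to write the noise as $\epsilon=\eta+\Delta^Tg$ with $\|\eta\|_2$ and $\|g\|_\infty$ both small. Any convenient orthonormal basis can be used to build such a splitting. With a localized basis, the required estimates become geometric series.

**Related work.** The closest works are [1] and its extension to all $d$ in [4], which follows the same spectral route. So does the exponential family analysis in [5]. For $k=0$, Hütter and Rigollet [6] use the explicit spectrum of the grid Laplacian. They also observe that a Haar wavelet estimate of Needell and Ward yields the rate with an extra logarithm, and this is the nearest precedent for our approach. Ortelli and van de Geer use projection arguments for 1d trend filtering [7] and for a different, mixed-derivative penalty on grids [8].

Our ingredients are classical. The 1d basis is the discrete multiwavelet basis of Alpert, Beylkin, Coifman and Rokhlin [9]. Products of wavelets of unequal scales, with coefficients bounded one direction at a time, appear in Neumann [10]. Baby and Wang [11] relate wavelet coefficients to higher-order discrete total variation in 1d. The basic inequality and the splitting of the noise at a cutoff follow [2, 6]. The level-dependent thresholds in Theorem 4 come from wavelet shrinkage [12]. Our contribution is to combine these into an analysis of (2). None of the cited theorems is assumed below.

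**Summary of contributions.**

- We give an elementary proof of the KTF bound of [1], for every $k\ge0$ and with no restriction to dyadic $N$. It occupies Appendices A.1–A.3 and one substitution in Section 3. The tools are summation by parts, the Cauchy–Schwarz and Markov inequalities, and the Gaussian tail bound.
- The same proof covers every $d$. When $2k+2>d$, a variant bounds the expected error of KTF with no logarithm.
- For completeness, we prove the GTF upper bound and both lower bounds of [1]. These proofs streamline the cosine basis arguments of [1, 2, 6], and are not used in the KTF upper bound.

**Notation.** Fix $k\ge0$, $d\ge1$ and $\sigma>0$, and let $N\ge k+2$. Write $[N]=\{1,\dots,N\}$ and

$$m=k+1,\qquad \gamma=m-d/2,\qquad J=\lceil\log_2N\rceil,\qquad h_\ell=N2^{-\ell}\quad(0\le\ell\le J).$$

Thus $1/2<h_J\le1$, and $\gamma=k$ when $d=2$. The letter $c$ denotes a positive constant that depends only on $k,d$ and may change between occurrences. Asymptotic notation refers to $N\to\infty$, and its constants may also depend on $\sigma$. We set $\mathrm{MSE}(\hat\theta,\theta_0)=\|\hat\theta-\theta_0\|_2^2/n$. Throughout, $C_n$ is any upper bound on $\|\Delta\theta_0\|_1$, assumed positive wherever we divide by it.

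## 2 Trend filtering methods

**Review: graph and Kronecker trend filtering.** Let $D$ be the edge incidence matrix of $G$, and let $L=D^TD$. GTF of order $k$ is (2) with $\Delta$ equal to

$$\Delta^{(k+1)}=\begin{cases}DL^{k/2}&k\text{ even},\\ L^{(k+1)/2}&k\text{ odd}.\end{cases}$$

Let $D_{\rm 1d}\in\mathbb R^{(N-m)\times N}$ apply the forward difference $\theta(i+1)-\theta(i)$ a total of $m$ times. KTF of order $k$ is (2) with $\Delta$ equal to

$$\widetilde\Delta^{(k+1)}=\begin{bmatrix}D_{\rm 1d}\otimes I\otimes\cdots\otimes I\\ \vdots\\ I\otimes\cdots\otimes I\otimes D_{\rm 1d}\end{bmatrix}.$$

Its $j$th block of rows takes differences along the $j$th axis. Both operators have at most $dn$ rows.

**Structure of the penalty.** We start with a basis on the line. Its vectors at level $\ell$ are piecewise polynomials supported on intervals of length about $h_\ell$. For $k=0$ it is a Haar basis. All proofs are in the appendix.

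**Lemma 1.** *There is an orthonormal basis of $\mathbb R^N$, partitioned into levels $\mathcal U_0,\dots,\mathcal U_J$, such that for each $\ell$:*

*(a) $|\mathcal U_0|+\dots+|\mathcal U_\ell|\le m2^\ell$;*

*(b) $\sum_{u\in\mathcal U_\ell}|u(i)|\le c\,h_\ell^{-1/2}$ for all $i\in[N]$;*

*(c) if $\ell\ge1$, each $u\in\mathcal U_\ell$ can be written as $u=D_{\rm 1d}^T\tilde u$, and $\sum_{u\in\mathcal U_\ell}|\tilde u(i)|\le c\,h_\ell^{m-1/2}$ for all $i\in[N-m]$.*

The following property takes the place of incoherence. An orthonormal basis of $\mathbb R^n$, partitioned into levels $\mathcal V_0,\dots,\mathcal V_J$, is *adapted* to $\Delta$ if

$$|\mathcal V_0|+\dots+|\mathcal V_\ell|\le c\,2^{d\ell}\qquad(0\le\ell\le J), \tag{3}$$

and each basis vector $v\notin\mathcal V_0$ can be written as $v=\Delta^Tw_v$, in such a way that for every row index $e$ of $\Delta$,

$$\Big(\sum_{v\in\mathcal V_\ell}w_v(e)^2\Big)^{1/2}\le c\,h_\ell^{\gamma}\qquad(1\le\ell\le J). \tag{4}$$

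The vectors $w_v$ need not be orthogonal, and need not lie in the range of $\Delta$. For KTF, this freedom lets us place each $w_v$ in a single block of rows.

**Lemma 2.** *The $d$-fold Kronecker products of the vectors in Lemma 1 form a basis adapted to $\widetilde\Delta^{(k+1)}$. Moreover, (4) holds in the stronger form*

$$\sum_{v\in\mathcal V_\ell}|w_v(e)|\le c\,h_\ell^\gamma. \tag{5}$$

## 3 Upper bounds on estimation error

We first state a bound for any penalty operator with an adapted basis.

**Theorem 1.** *Suppose that $\Delta$ has at most $dn$ rows and admits an adapted basis. There is a constant $c_0$ such that the estimator (2) satisfies the following.*

*(i) If $\gamma>0$, then for every choice of $\lambda>0$,*

$$\mathrm{MSE}(\hat\theta,\theta_0)=O_{\mathbb P}\bigg(\frac1n+\Big(\frac{\sqrt{\log n}}{\lambda}\Big)^{d/\gamma}+\frac{\lambda C_n}{n}\bigg).$$

*(ii) If $\gamma=0$ and $\lambda\ge c_0\sigma\log n$, or if $\gamma<0$ and $\lambda\ge c_0\sigma\sqrt{\log n}$, then*

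$$\mathrm{MSE}(\hat\theta,\theta_0)=O_{\mathbb P}\Big(\frac1n+\frac{\lambda C_n}{n}\Big).$$

Now take $d=2$, so that $\gamma=k$. For $k=0$, part (ii) gives

$$\mathrm{MSE}(\hat\theta,\theta_0)=O_{\mathbb P}\Big(\frac1n+\frac{\log n}{n}C_n\Big)\quad\text{when } c_0\sigma\log n\le\lambda=O(\log n). \tag{6}$$

For $k\ge1$, the last two terms in part (i) are equal when $\lambda^{k+2}=(n/C_n)^k\log n$. Substituting gives

$$\mathrm{MSE}(\hat\theta,\theta_0)=O_{\mathbb P}\Big(\frac1n+n^{-\frac2{k+2}}(\log n)^{\frac1{k+2}}C_n^{\frac2{k+2}}\Big)\quad\text{when }\lambda\asymp n^{\frac k{k+2}}(\log n)^{\frac1{k+2}}C_n^{-\frac k{k+2}}. \tag{7}$$

**Error bounds for graph trend filtering.** The cosine eigenvectors of $L$, grouped into dyadic frequency bands, are adapted to the GTF operator. This gives the next result.

**Theorem 2** (Theorem 2 in [1]). *For $d=2$, GTF satisfies (6) if $k=0$, and (7) if $k\ge1$.*

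**Error bounds for Kronecker trend filtering.** By Lemma 2, Theorem 1 applies to the KTF operator. The main theorem follows at once.

**Theorem 3** (Theorem 3 in [1]). *For $d=2$, KTF satisfies (6) if $k=0$, and (7) if $k\ge1$. In particular, this holds with $C_n=\|\widetilde\Delta^{(k+1)}\theta_0\|_1$.*

**Remark 1.** In (7), the constants in the choice of $\lambda$ are arbitrary. In (6), we have made explicit that the choice $\lambda\asymp\log n$ carries a sufficiently large constant. The proof in [1] has the same requirement, since there too $\lambda$ must exceed a Gaussian maximum.

**Beyond 2d, and removing the logarithm.** Lemma 2, Theorem 1 and the cosine construction hold for every $d$. Hence Theorem 1 bounds the error of both methods in all dimensions. The change of behavior at $\gamma=0$ is the phase transition at $d=2k+2$ found for KTF in [4]. On the smooth side of this transition, the stronger estimate (5) gives more.

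**Theorem 4.** *Let $2k+2>d$. For every $\lambda>0$, KTF satisfies*

$$\mathbb E\big[\mathrm{MSE}(\hat\theta,\theta_0)\big]\le c\bigg(\frac{\sigma^2}{n}+\sigma^2\Big(\frac\sigma\lambda\Big)^{d/\gamma}+\frac{\lambda C_n}{n}\bigg).$$

*For $\lambda\asymp(n/C_n)^{\frac{2k+2-d}{2k+2+d}}$, this is $O\big(1/n+(C_n/n)^{\frac{2d}{2k+2+d}}\big)$.*

**Remark 2.** Rates without logarithms are classical for $d=1$ [13, 14]. We are not aware of an earlier such bound for KTF with $d\ge2$.

## 4 Lower bounds on estimation error

For either penalty operator, define the minimax risk

$$R(C_n)=\inf_{\hat\theta}\ \sup_{\|\Delta\theta_0\|_1\le C_n}\mathbb E\big[\mathrm{MSE}(\hat\theta,\theta_0)\big].$$

In [1], the KTF class is handled by embedding a Hölder ball, and the GTF class by embedding a hypercube of low frequencies. The hypercube in fact lies in both classes, so one argument suffices.

**Theorem 5** (Theorems 4 and 5 in [1]). *For all $k\ge0$, $d\ge1$ and $C_n>0$, and for both the GTF and KTF operators,*

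$$R(C_n)=\Omega\Big(\frac1n+\min\{1,C_n/n\}^{\frac{2d}{2k+2+d}}\Big).$$

**Remark 3.** The minimum with 1 is not written in [1]. It is necessary, because the estimator $\hat\theta=y$ has risk $\sigma^2$.

**Remark 4.** Suppose $C_n\le n$. Then Theorem 5 matches Theorems 2 and 3 up to logarithms, and matches Theorem 4 up to a constant. In particular, for $d=2$ and $k\ge1$, the minimax risk over the KTF class has exact order $1/n+(C_n/n)^{2/(k+2)}$, and KTF attains it.

## 5 Discussion

The error rate of KTF follows from two facts about polynomials on an interval. A polynomial of bounded degree cannot concentrate its mass at one point. A vector orthogonal to such polynomials can be summed $k+1$ times without leaving the interval. The boundary of the grid, which is what makes the singular vectors hard to compute, needs no separate treatment.

Our argument does not reprove the incoherence of those singular vectors, which remains a result of independent interest in [1]. It also does not determine the sharp logarithmic factor when $2k+2\le d$, or whether the logarithm can be removed for GTF.

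# Appendix

Sections A.1–A.3 contain everything used for Theorem 3. The remaining sections prove the other results.

## A.1 Proof of Lemma 1

**A bound for polynomials.** If $p$ is a polynomial of degree at most $k$, and $Q$ is a set of $b$ consecutive integers, then

$$\max_{i\in Q}|p(i)|\le c\,b^{-1/2}\|p\|_{\ell_2(Q)}. \tag{A.1}$$

To see this, assume by symmetry that $i$ is at or to the left of the midpoint of $Q$. For each integer $t$ with $0\le t\le(b-1)/(2m)$, the points $i+t,\dots,i+mt$ lie in $Q$. The $m$th difference of $p$ with step $t$ vanishes, so

$$|p(i)|\le\sum_{a=1}^m\binom ma|p(i+at)|.$$

There are at least $b/(2m)$ such $t$, and for fixed $a$ they give distinct points $i+at$. Summing over $t$ yields

$$\frac{b}{2m}|p(i)|\le2^m\|p\|_{\ell_1(Q)}\le2^m\sqrt b\,\|p\|_{\ell_2(Q)},$$

which is (A.1).

**The basis.** The *cells* of level $\ell$ are the nonempty sets $\mathbb Z\cap((a-1)h_\ell,\,ah_\ell]$, $a\in[2^\ell]$. They form nested partitions of $[N]$, ending in singletons at level $J$. Since $h_\ell>1/2$, each cell of level $\ell$ has between $h_\ell/2$ and $2h_\ell$ points.

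Let $\mathcal P_\ell$ be the space of vectors that agree with a polynomial of degree at most $k$ on each cell of level $\ell$. Then $\mathcal P_0\subseteq\dots\subseteq\mathcal P_J=\mathbb R^N$ and $\dim\mathcal P_\ell\le m2^\ell$.

Let $\mathcal U_0$ be an orthonormal basis of $\mathcal P_0$. For $\ell\ge1$ and each cell $Q$ of level $\ell-1$, choose an orthonormal basis of

$$\{u\in\mathcal P_\ell:\ u\text{ is supported on }Q\text{ and orthogonal to all polynomials of degree at most }k\}.$$

This basis has at most $2m$ elements, because $Q$ contains at most two cells of level $\ell$. Let $\mathcal U_\ell$ be the union of these bases over $Q$. It is an orthonormal basis of $\mathcal P_\ell\cap\mathcal P_{\ell-1}^\perp$. So the levels together form an orthonormal basis of $\mathbb R^N$, and (a) holds.

Applying (A.1) on each cell of level $\ell$ gives $\|u\|_\infty\le ch_\ell^{-1/2}$ for $u\in\mathcal U_\ell$. At most $2m$ elements of $\mathcal U_\ell$ are nonzero at any point, so (b) holds.

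**Summation by parts.** Extend vectors by zero to $\mathbb Z$, and set $(Sf)(i)=-\sum_{j\le i}f(j)$. If $f$ is supported on $\{a,\dots,b\}$ and sums to zero, then $Sf$ is supported on $\{a,\dots,b-1\}$, and for every sequence $\theta$,

$$\sum_if(i)\theta(i)=\sum_i(Sf)(i)\big(\theta(i+1)-\theta(i)\big).$$

This identity shows that if $f$ is orthogonal to all polynomials of degree at most $r\ge1$, then $Sf$ is orthogonal to all those of degree at most $r-1$.

We may therefore apply $S$ in this way $m$ times to any $u\in\mathcal U_\ell$ with $\ell\ge1$. Let $Q$ be the cell for which $u$ was chosen, and put $\tilde u=S^mu$. Then $\tilde u$ is supported on $Q\cap[N-m]$, and $\langle u,\theta\rangle=\langle\tilde u,D_{\rm 1d}\theta\rangle$ for all $\theta\in\mathbb R^N$. That is, $u=D_{\rm 1d}^T\tilde u$. Also,

$$\|\tilde u\|_\infty\le|Q|^m\|u\|_\infty\le c\,h_\ell^{m-1/2}.$$

Again at most $2m$ of these vectors are nonzero at any point, so (c) holds. $\square$

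## A.2 Proof of Lemma 2

The products $v=u_1\otimes\dots\otimes u_d$ form an orthonormal basis of $\mathbb R^n$. Define the level of $v$ to be the largest level among its factors. By Lemma 1(a), at most $(m2^\ell)^d$ products have level at most $\ell$. This is (3).

Let $v$ have level $\ell\ge1$, and let $j$ be the first index with $u_j\in\mathcal U_\ell$. Define $w_v$ to equal

$$u_1\otimes\dots\otimes\tilde u_j\otimes\dots\otimes u_d$$

on the $j$th block of rows, and zero on the other blocks. By Lemma 1(c), $(\widetilde\Delta^{(k+1)})^Tw_v=v$.

Now let $e$ be the row with position $(i_1,\dots,i_d)$ in some block $j$. A vector $v\in\mathcal V_\ell$ can have $w_v(e)\ne0$ only if its $j$th factor has level $\ell$, and its other factors have level at most $\ell$. Hence

$$\sum_{v\in\mathcal V_\ell}|w_v(e)|\le\Big(\sum_{u\in\mathcal U_\ell}|\tilde u(i_j)|\Big)\prod_{a\ne j}\Big(\sum_{\ell'\le\ell}\sum_{u\in\mathcal U_{\ell'}}|u(i_a)|\Big)\le c\,h_\ell^{m-1/2}\,h_\ell^{-(d-1)/2}=c\,h_\ell^\gamma.$$

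Here we used Lemma 1(b), (c) and the geometric sum $\sum_{\ell'\le\ell}h_{\ell'}^{-1/2}\le ch_\ell^{-1/2}$. This proves (5), which implies (4). $\square$

## A.3 Proof of Theorem 1

**The basic inequality.** We claim that if $\epsilon=\eta+\Delta^Tg$ with $\|g\|_\infty\le\lambda$, then

$$\|\hat\theta-\theta_0\|_2^2\le4\|\eta\|_2^2+8\lambda C_n. \tag{A.2}$$

Put $\delta=\hat\theta-\theta_0$. Comparing the objective in (2) at $\hat\theta$ and at $\theta_0$ gives

$$\tfrac12\|\delta\|_2^2\le\langle\eta,\delta\rangle+\langle g,\Delta\delta\rangle+\lambda\|\Delta\theta_0\|_1-\lambda\|\Delta\hat\theta\|_1\le\langle\eta,\delta\rangle+2\lambda C_n.$$

The claim follows from $\langle\eta,\delta\rangle\le\|\eta\|_2^2+\|\delta\|_2^2/4$.

**Splitting the noise.** The coefficients $z_v=\langle\epsilon,v\rangle$ in the adapted basis are independent $N(0,\sigma^2)$ variables. For a cutoff $q\in\{0,\dots,J\}$, set

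$$\eta=\sum_{\ell\le q}\sum_{v\in\mathcal V_\ell}z_vv,\qquad g=\sum_{\ell>q}\sum_{v\in\mathcal V_\ell}z_vw_v.$$

Then $\epsilon=\eta+\Delta^Tg$, and $\mathbb E\|\eta\|_2^2\le c\sigma^22^{dq}$ by (3). With $c_1$ the constant in (4), define

$$\lambda_q=2c_1\sigma\Big(\log n\sum_{\ell=q+1}^Jh_\ell^{2\gamma}\Big)^{1/2}.$$

By (4), each $g(e)$ is a centered Gaussian with variance at most $\lambda_q^2/(4\log n)$. If $\lambda\ge\lambda_q$, a union bound over the rows gives $\mathbb P(\|g\|_\infty>\lambda)\le dn\cdot2n^{-2}\to0$. Thus (A.2) and Markov's inequality give

$$\mathrm{MSE}(\hat\theta,\theta_0)=O_{\mathbb P}\Big(\frac{2^{dq}}n+\frac{\lambda C_n}n\Big)\quad\text{whenever }\lambda\ge\lambda_q. \tag{A.3}$$

**Choosing the cutoff.** If $\gamma=0$, then $\lambda_0\le c\sigma\log n$, because $J\le c\log n$. If $\gamma<0$, then $\lambda_0\le c\sigma\sqrt{\log n}$, because the sum is geometric and $h_J>1/2$. Taking $q=0$ proves (ii).

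If $\gamma>0$, take the least $q$ with $\lambda_q\le\lambda$. It exists because $\lambda_J=0$. If $q=0$, then $2^{dq}/n=1/n$. Otherwise $\lambda<\lambda_{q-1}\le c\sigma\sqrt{\log n}\,h_q^\gamma$, and so

$$\frac{2^{dq}}n=h_q^{-d}\le c\Big(\frac{\sigma\sqrt{\log n}}\lambda\Big)^{d/\gamma}.$$

In both cases (A.3) proves (i). $\square$

Together with the substitutions (6) and (7), this completes the proof of Theorem 3.

## A.4 Proof of Theorem 2

We exhibit an adapted basis for every $d$. The Laplacian $L$ has the standard orthonormal eigenbasis

$$v_a(i)=\kappa_a\prod_{j=1}^d\cos\frac{\pi a_j(i_j-1/2)}N,\qquad a\in\{0,\dots,N-1\}^d,$$

where $0<\kappa_a\le2^{d/2}n^{-1/2}$. The eigenvalues $\mu_a=\sum_j4\sin^2(\pi a_j/(2N))$ satisfy

$$4\|a\|_2^2/N^2\le\mu_a\le\pi^2\|a\|_2^2/N^2. \tag{A.4}$$

Since $|\cos(x+t)-\cos x|\le2|\sin(t/2)|$, we have $\|Dv_a\|_\infty\le\kappa_a\sqrt{\mu_a}$. Writing $\Delta=\Delta^{(k+1)}$, it follows for either parity of $k$ that $\|\Delta v_a\|_\infty\le\kappa_a\mu_a^{m/2}$. Also $\Delta^T\Delta=L^m$. So for $a\ne0$, the vector $w_a=\mu_a^{-m}\Delta v_a$ satisfies

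$$\Delta^Tw_a=v_a,\qquad\|w_a\|_\infty^2\le c\,\mu_a^{-m}/n.$$

Give $v_a$ the least level $\ell\ge0$ with $\|a\|_\infty<2^\ell$. Then (3) holds. At level $\ell\ge1$, (A.4) gives $\mu_a\ge h_\ell^{-2}$. The sum of $w_a(e)^2$ over this level is therefore at most $c2^{d\ell}h_\ell^{2m}/n=ch_\ell^{2\gamma}$, which is (4). Theorem 1 now gives (6) and (7). $\square$

## A.5 Proof of Theorem 4

Use the basis of Lemma 2, and fix a cutoff $q$. For $v\in\mathcal V_\ell$, let $\bar z_v$ be $z_v=\langle\epsilon,v\rangle$ clipped to the interval $[-\sigma(\ell-q)_+,\ \sigma(\ell-q)_+]$. Then $\epsilon=\eta+\Delta^Tg$, where

$$\eta=\sum_v(z_v-\bar z_v)v,\qquad g=\sum_{\ell>q}\sum_{v\in\mathcal V_\ell}\bar z_vw_v.$$

Let $c_1$ be the constant in (5). Since $\gamma>0$, we have the deterministic bound

$$\|g\|_\infty\le M_q:=c_1\sigma\sum_{\ell=q+1}^J(\ell-q)h_\ell^\gamma\le c\sigma h_q^\gamma.$$

For a standard normal $Z$ with density $\varphi$, and for $t\ge0$,

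$$\mathbb E(|Z|-t)_+^2=2\int_0^\infty x^2\varphi(x+t)\,dx\le e^{-t^2/2}.$$

Hence, by (3),

$$\mathbb E\|\eta\|_2^2\le c\sigma^22^{dq}\sum_{j\ge0}2^{dj}e^{-j^2/2}\le c\sigma^22^{dq}.$$

Take the least $q$ with $M_q\le\lambda$, which exists because $M_J=0$. Either $q=0$, or $\lambda<M_{q-1}\le c\sigma h_q^\gamma$. Thus $2^{dq}/n\le1/n+c(\sigma/\lambda)^{d/\gamma}$. Taking expectations in (A.2) proves the first claim. The second follows by substituting the stated $\lambda$. $\square$

## A.6 Proof of Theorem 5

**Comparing the penalties.** Both operators satisfy $\Delta^T\Delta\preceq L^m$. For GTF this is an equality.

For KTF, first consider a chain of $N$ nodes, with Laplacian $L_{\rm 1d}$. The GTF operator on the chain is an alternating product of $m$ factors $D$ and $D^T$. Each factor takes adjacent differences up to a common sign, and $D^T$ also appends one entry at each end. So the output on $\theta$ contains $\pm D_{\rm 1d}\theta$ as a subvector, and $D_{\rm 1d}^TD_{\rm 1d}\preceq L_{\rm 1d}^m$.

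On the grid, let $L_j$ be $L_{\rm 1d}$ acting along axis $j$. These matrices commute and are positive semidefinite. Hence for KTF,

$$\Delta^T\Delta\preceq\sum_jL_j^m\preceq\Big(\sum_jL_j\Big)^m=L^m.$$

By Cauchy–Schwarz, both operators therefore satisfy

$$\|\Delta\theta\|_1^2\le dn\,\theta^TL^m\theta. \tag{A.5}$$

**The hypercube.** Since $R$ is nondecreasing, we may assume $C_n\le n$. Let $\tau=N(C_n/n)^{2/(2m+d)}\in(0,N]$. In the notation of Section A.4, let $A=\{a:\|a\|_\infty<\tau\}$, so that $|A|=\lceil\tau\rceil^d$. For $t>0$ and signs $\xi_a\in\{-1,1\}$, consider $\theta=t\sum_{a\in A}\xi_av_a$.

If $\tau\le1$, then $\theta$ is constant and $\Delta\theta=0$. Otherwise $|A|\le(2\tau)^d$, and (A.4), (A.5) give

$$\|\Delta\theta\|_1^2\le c\,t^2n\,\tau^d(\tau/N)^{2m}=c\,t^2C_n^2.$$

So for a small enough $t$ depending only on $k,d$, every such $\theta$ satisfies $\|\Delta\theta\|_1\le C_n$.

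Draw the signs independently and uniformly, and take $\theta_0=\theta$. In the basis $(v_a)$, the model separates into $|A|$ independent copies of one scalar problem, together with coordinates of pure noise. The scalar problem is to estimate $t\xi$ from $t\xi+\sigma Z$, with $Z$ standard normal. Its Bayes risk $\beta=\mathbb E\operatorname{Var}(t\xi\mid t\xi+\sigma Z)$ is positive and depends only on $t,\sigma$. Minimax risk is at least Bayes risk, so

$$R(C_n)\ge\frac{\beta|A|}n\ge\beta\max\Big\{\frac1n,\ \Big(\frac{C_n}n\Big)^{\frac{2d}{2m+d}}\Big\}.\qquad\square$$
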